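# Decomposing Deterministic Pushdown Behavior Graphs of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The behavior graph of a language is its reduced, usually infinite, state machine, and $B_n$ is the part within distance $n$ of the initial state. We show that if a deterministic context-free language has polynomially bounded $|B_n|$, then $|B_n|$ is eventually a quasi-polynomial, asymptotic to $an^d$ for an integer $d$. The behavior graph then decomposes into a finite control structure and $d$ counters with linear tests and instructions, and no fewer counters of size $O(n)$ will do. Given any deterministic pushdown automaton and any $d$, it is decidable whether $|B_n|=O(n^d)$, and if so the decomposition can be computed.

The main tool needs no growth assumption. It extends Sénizergues's equivalence theorem to stacks containing variable powers of fixed words: the exponents for which two such configurations are equivalent form a computable semilinear set.

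## 1 Introduction

Fahmy and Roos [FR95] proposed to learn a real time one counter automaton by building $B_n$ and decomposing it into a control structure and a counter. They later treated two counters [FR96]. The method rests on two properties of the behavior graph: it is small, and it is repetitive. In both papers the data structure is known in advance.

We show that, among deterministic context-free languages, the first property forces a form of the second, and that the graph itself determines the number of counters. This holds even when the given automaton has exponentially many configurations.

Stearns [Ste67] and Valiant [Val75] showed how to decide whether the behavior graph is finite, which is the case $d=0$. For visibly pushdown languages, Bárány, Löding and Serre [BLS06] decide whether a visible counter suffices, and Ganardi [Gan19] proves growth gaps for sliding windows. For one counter, equivalent configurations are studied in [BGJ13] and learning is treated in [BPS22, MPS25]. The authors of [BPS22] could not follow the proofs in [FR95], and prove periodicity for a finer graph that records counter values. Quasi-polynomials are known to count the *words* of a sparse context-free language [DIV06]. Equations between *finite* terms with exponents are solved in [Com95, HG97]. We know of no earlier proof of an integer degree for the behavior graphs considered here, or of our theorem on stacks with exponents. We use the decidability of equivalence [Sén01] as a subroutine.

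Section 2 gives an example. Section 3 contains the definitions and the theorem on exponents. Section 4 presents the decomposition theorem and algorithm. The longer proofs are in an Appendix.

## 2 The Decomposition by Example

Let $L$ consist of the strings $wc\,e^{i+2j}$ and $wd\,e^{2i+j}$, where $w\in\{a,b\}^*$ has $i$ letters $a$ and $j$ letters $b$. The obvious pushdown automaton stores $w$, so it has $2^n$ stacks of height $n$. The behavior graph has only a state for each pair $(i,j)$, a state for each language $\{e^k\}$, and a dead state. Thus $|B_n|=(n^2+7n+2)/2$ for $n\ge1$.

Two counters describe this graph exactly. The letters $a$ and $b$ increment them, and $c$ replaces $(i,j)$ by $(i+2j,0)$. The last step illustrates why we permit linear instructions.

Our proof has two parts, both visible here. First, every stack can be rearranged into one of finitely many patterns, here $a^ib^j$, without changing its behavior. Second, the coincidences between patterns are described by linear conditions, here $i+2j=2i'+j'$.

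Determinism is essential. The complement of $\{ba\,ba^2\cdots ba^k\,c^jd^je^k : j,k\ge 1\}$ is context-free, and it has $|B_n|=\Theta(n^{3/2})$.

## 3 Definitions and Properties of Behavior Graphs

### 3.1 The Automaton and its Behavior Graph

Fix a deterministic pushdown automaton (DPDA) $M$ with states $Q$, input alphabet $\Sigma$ and language $L$. Stacks are written with the top on the left. By standard constructions [HU79] we may assume the following.

- Each move replaces the top symbol by at most two symbols.
- Each pair of a state and a top symbol has either an $\varepsilon$-move or a move on every letter.
- There is no infinite sequence of $\varepsilon$-moves.
- The initial stack has one symbol, and the stack never becomes empty.
- Acceptance is decided by the state in which $M$ waits for the next letter.

**Definition 3.1** The *behavior graph* $B$ has as states the languages $w^{-1}L=\{v: wv\in L\}$. Its initial state is $L$, the letter $a$ leads from $R$ to $a^{-1}R$, and $R$ is final if it contains the empty string. We write $|B_n|$ for the number of states $w^{-1}L$ with $|w|\le n$.

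### 3.2 Linear Counters

*Definable* means definable in Presburger arithmetic, which is decidable. A definable set is a finite union of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_r$ [GS66]. The union can be taken disjoint, with linearly independent periods $p_j$ in each set [Ito69]. Such a presentation can be found by search.

**Definition 3.2** A *linear $d$-counter automaton* has a finite control and $d$ counters with values in $\mathbb N$. It makes one step per letter. Its successor function for each letter and its set of accepting configurations are definable. After $n$ letters its counters must be $O(n)$.

In other words, the control tests linear inequalities and congruences, and assigns affine functions of the counters. Without the size condition a single counter could encode the whole stack.

### 3.3 Terms

Following [Jan12], we view stack symbols as substitutions. A *term* over a finite set $X$ of variables is a possibly infinite tree. Each node is either a leaf labeled by a variable, or is labeled 0 or 1 and has one child for each letter. Positions are strings, and $u|_w$ is the subterm at $w$. A term without variables is a language.

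Substitutions are written on the right of terms. A substitution $\sigma$ from $X$ to terms over $X'$ also maps each $X'$-tuple $t$ of languages to an $X$-tuple $\sigma t$. This map is injective if every variable of $X'$ occurs in some $x\sigma$.

A term is *algebraic* if some DPDA, after reading any position, shows the label in its state. A *solution* of a set of equations between terms is a tuple of languages satisfying them. Implication and equivalence of equations refer to solutions. The next lemma is essentially in [Cou83], and a proof appears in the Appendix.

**Lemma 3.1** Let $X$ be finite.

(a) For every solvable set of equations over $X$ there are $Y\subseteq X$ and a substitution $\theta$ from $X$ to terms over $Y$, fixing $Y$, such that the set implies $u=u'$ iff $u\theta=u'\theta$.

(b) Every chain of solution sets is finite. Hence every set of equations over $X$ is equivalent to a finite subset.

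(c) Implication between finite sets of algebraic equations is decidable.

Take a variable $x_p$ for each $p\in Q$. For a stack symbol $Z$, let $x_pZ$ be the term describing the computations from $pZ$. Position $w$ is the leaf $x_q$ if $M$ empties the stack in state $q$ having read exactly $w$. The other positions are labeled by acceptance. These terms are algebraic, and concatenation of stacks is composition of substitutions.

### 3.4 The Stack Graph

For $X\subseteq Q$, let $X\cdot Z$ be the set of $q$ such that $x_q$ occurs in $x_pZ$ for some $p\in X$. The *stack graph* has a vertex $\top$ with one variable $x$, a vertex $\bot$ with no variables, and vertices $(p,Y,X)$, where $Y$ is a stack symbol, with variables $x_q$ for $q\in X$. Each edge carries a substitution and a weight.

- There is an edge from $\top$ to $(p,Y,\{p\}\cdot Y)$, with substitution $x\mapsto x_pY$ and weight 0.
- There is an edge from $(p',Y',X)$ to $(p,Y,X\cdot Z)$, with substitution $Z$, if $M$ can go from $pY$ to $p'Y'Z$.
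- There is an edge from $(p,Y,\emptyset)$ to $\bot$ if $M$ can go from its initial configuration to $pY$.

In the last two cases the weight is the least number of letters needed. We delete all vertices that are not on a path from $\top$ to $\bot$.

Every path acts injectively on tuples of languages. A path from $v$ to $\bot$ has a tuple as its *value*. These values are called the *points* at $v$.

**Lemma 3.2** The states of $B_n$ are exactly the values of the paths from $\top$ to $\bot$ of weight at most $n$.

*Proof.* Cut a computation at the last moment at which the stack has height 1, the last at which it has height 2, and so on up to the final height. This gives a path that spells the final configuration and has weight at most the input length. Conversely, the shortest computations for the edges of a path can be concatenated. □

### 3.5 The Repetitive Structure of the Behavior Graph

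**Definition 3.3** A *tower* of height $k$ is an expression
$$T(i)=u\,\sigma_k^{i_k}\zeta_k\cdots\sigma_1^{i_1}\zeta_1,\qquad i\in\mathbb N^k .$$
Here $u$ is a term over $X_k$, $\sigma_l$ maps $X_l$ to terms over $X_l$, $\zeta_l$ maps $X_l$ to terms over $X_{l-1}$, and $X_0=\emptyset$. All terms are algebraic.

The language of a configuration whose stack contains $k$ variable powers of fixed words is given by such a tower. A term whose variables are replaced by towers is again a tower: give the towers disjoint variables, and let each substitution fix the variables of the other towers.

**Theorem 3.1** For any towers $T,T'$, the set $\{(i,i'):T(i)=T'(i')\}$ is definable, and a formula for it can be computed.

*Proof sketch.* A detailed proof appears in the Appendix. For large exponents, the equation is equivalent to finitely many conditions, each unchanged when one or two exponents are lowered by fixed amounts. We lower them until one is small, and obtain equations between shorter towers. □

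## 4 Decomposing the Behavior Graph

### 4.1 Families of Paths

We use linear algebra over a division ring, as Harju and Karhumäki did for multitape automata [HK91]. Order the free group on $\Sigma$ first by exponent sum, and then by any two-sided invariant order. The series with rational coefficients and well-ordered support form a division ring $D$ [Neu49]. It contains the characteristic series of every language.

Write a tuple of languages as a column with an additional coordinate 1. Evaluating a term is then a linear function of the column, with scalars acting on the right. So paths act by matrices, and equations are linear conditions. Let $U_v$ be the span of the points at $v$. Its dimension is at most $N=|Q|+1$.

The *image* of a path $\gamma$ from $v$ to $v'$ is $\gamma U_{v'}$, and its *rank* is the dimension of the image. Paths with the same endpoints are *equivalent*, written $\equiv$, if they agree on $U_{v'}$. Equivalence respects concatenation. A common prefix can be cancelled, because paths act injectively on points.

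**Lemma 4.1** There is $K\ge N$ such that the following hold for every invertible linear map $y$ of a $D$-space of dimension at most $2N$.

(a) A linear map that commutes with a positive power of $y$ commutes with $y^K$.

(b) A subspace invariant under a positive power of $y$ is invariant under $y^K$.

The proof appears in the Appendix.

**Definition 4.1** A *family* is a set of paths
$$t(i)=z_0\,y_1^{i_1}z_1\cdots y_k^{i_k}z_k,\qquad i_1,\dots,i_k\ge1,$$
where each $y_l$ is the $K$th power of a cycle (a closed path). Let $I(t)$ be the span of the images of its members. Let $\Lambda_t$ be the set of $e\in\mathbb Z^k$ such that $t(i+e)\equiv t(i)$ whenever both are defined. A *grid* is a set $i+h\{0,\dots,2N\}^k$ with $h\ge1$.

Every $k$-dimensional linear subset of $\mathbb N^k$ contains a grid.

**Lemma 4.2** If the image of $t(i)$ lies in a subspace $W$ for all $i$ in a grid, then $I(t)\subseteq W$. If $t(i+e)\equiv t(i)$ on a grid, then $e\in\Lambda_t$.

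*Proof.* Fix a source vector and all exponents but one, say the exponent $j$ of $y=c^K$. After shifting $j$ if necessary, either condition says that $(y\oplus y)^j\xi$ lies in a certain subspace, for a fixed vector $\xi$. Since $K\ge N$, the map $c\oplus c$ is invertible on the image of $y\oplus y$.

The $2N+1$ vectors given by the grid span a subspace of this image that is invariant under $(y\oplus y)^h$. By Lemma 4.1 it is invariant under $y\oplus y$, and hence under its inverse. So the condition holds for all $j\ge1$. Repeat for each exponent in turn. □

It follows that $\Lambda_t$ is a group. The *degree* of $t$ is $\deg t=k-\operatorname{rank}\Lambda_t$.

**Lemma 4.3** A family $t$ has $\Omega(n^{\deg t})$ inequivalent members with $i\in[1,n]^k$.

*Proof.* Equivalence can be tested on a basis of points. By Theorem 3.1, the set $\{(i,i'):t(i)\equiv t(i')\}$ is therefore a finite union of linear sets. Call $i'$ exceptional if it lies in the second projection of one of these sets and that projection has dimension less than $k$. The box contains $O(n^{k-1})$ exceptional vectors.

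Consider any of the remaining linear sets, and let $(0,e)$ be an integer combination of its periods. Then $t(i')\equiv t(i'+e)$ on a translate of its second projection, so $e\in\Lambda_t$. Hence the nonexceptional part of each equivalence class lies in a bounded number of cosets of $\Lambda_t$. It has $O(n^{\operatorname{rank}\Lambda_t})$ elements in the box. □

**Lemma 4.4** Let $ft$ be the concatenation of two families, with independent exponents. Then $\deg ft\ge\deg t$. If equality holds, the projection of $\Lambda_{ft}$ on the exponents of $f$ has finite index, and $I(ft)=f(i)I(t)$ for every $i$.

*Proof.* By cancellation, $(0,e)\in\Lambda_{ft}$ iff $e\in\Lambda_t$. Counting ranks gives the first two assertions. For the last, choose $h$ such that the projection contains all multiples of $h$. For $s$ with entries in $\{0,\dots,2N\}$ and all large $j$, we have $f(i+hs)t(j)\equiv f(i)t(j')$ for some $j'$. Apply Lemma 4.2 with $W=f(i)I(t)$. □

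### 4.2 Rearranging the Stack

Say that $M$ has *bounded degree* if some number $d_0$ bounds the degrees of all families.

**Lemma 4.5** Suppose $M$ has bounded degree. Let $V$ be the image of a path starting at $v$, and let $S$ be the set of cycles $s$ at $v$ with $sV=V$. Then every sufficiently long sequence of elements of $S$ has two adjacent nonempty blocks whose products commute on $V$.

The proof appears in the Appendix.

A word over an ordered alphabet is *$m$-divided* if it has a factor $s_1\cdots s_m$ that becomes lexicographically smaller under every nontrivial permutation of the $s_l$. Shirshov's height theorem [Shi57] says that, for a fixed finite alphabet and fixed $m$, every word that is not $m$-divided is a product of boundedly many powers of words of bounded length. Its use with permutation properties comes from [RR84]. Induction on rank is standard for matrix semigroups [Okn98].

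**Lemma 4.6** If $M$ has bounded degree, there are finitely many families such that every path is equivalent to a member of one of them with the same weight.

*Proof.* Order the edges. Call a path *least* if it is lexicographically first among the equivalent paths with the same multiset of edges. A factor of a least path is least, and its rank is no smaller than that of the path.

We show by downward induction on $r$ that, for some $m_r$, no least path of rank at least $r$ is $m_r$-divided. By Shirshov's theorem these paths then lie in finitely many families: write out the exponents below $K$, and split the others by their residues modulo $K$. The case $r=0$ gives the lemma, and the case $r=N+1$ is vacuous.

Suppose $s_1\cdots s_m$ is a least path of rank at least $r$ that every nontrivial permutation makes smaller, with $m$ very large. Any $m_{r+1}$ consecutive factors have a product of rank exactly $r$. After grouping, we may assume that each $s_l$ has rank $r$. Let $V_l$ be the image of $s_l\cdots s_m$. It has dimension $r$.

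Cut each $s_l$ into pieces by repeatedly removing the shortest nonempty prefix of rank $r$. Any remainder is a last piece. Each piece consists of a path that is empty or is least and of rank greater than $r$, followed by at most one edge. By induction all pieces lie in a fixed finite set of families. In each such family that has a member of rank $r$, fix one such member.

Replace every piece by its family. By Lemma 4.4 the degrees of the resulting suffixes never decrease as we move left, so at most $d_0$ pieces increase the degree. Suppose the first piece of $s_l$ is not one of them. Let $f$ be its family and $t$ the family to its right. Then, for every $i$,
$$V_l\subseteq I(ft)=f(i)I(t)\subseteq \text{image of }f(i).$$
So $V_l$ is the image of the fixed member of $f$ of rank $r$.

Thus all but $d_0$ of the spaces $V_l$ come from a fixed finite set. For large $m$, many of them are the same space $V$ at the same vertex. The paths between these places are cycles $s$ with $sV=V$. By Lemma 4.5, two adjacent blocks commute on $V$, and $V$ is the image of the path to their right. Exchanging them gives a smaller equivalent path with the same edges, a contradiction. □

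### 4.3 The Decomposition Theorem

A *quasi-polynomial* is a function given by a polynomial on each residue class modulo some integer.

**Lemma 4.7** Given a finite nonempty set of families of paths from $\top$ to $\bot$, let $g(n)$ count the distinct values of their members of weight at most $n$. Then $g$ is eventually a quasi-polynomial, and $g(n)\sim an^d$ for an integer $d\ge0$ and a rational $a>0$. All these data are computable.

*Proof.* Code a member by the number of its family and its exponents. Weight is definable, and by Theorem 3.1 so is equality of values. For each value, select the lexicographically first code of least weight. The pairs (selected code, weight) form a definable set. Write it as a disjoint union of linear sets with independent periods.

Each period has positive weight, since $g(n)\le|B_n|$ is finite. A linear set whose base has weight $b$ and whose periods have weights $p_1,\dots,p_r$ contributes
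$$\frac{z^b}{(1-z)(1-z^{p_1})\cdots(1-z^{p_r})}$$
to $\sum g(n)z^n$. Its coefficients are eventually quasi-polynomial and asymptotic to $n^r/(r!\,p_1\cdots p_r)$. Take $d$ to be the largest $r$. □

We call $d$ the *exponent* of the set of families.

**Lemma 4.8** If $M$ does not have bounded degree, there are families from $\top$ to $\bot$ with arbitrarily large exponent.

*Proof.* A path is determined up to equivalence by its action on at most $N$ points. By Lemma 4.3, for each family $t$ there is therefore a path $\beta$ to $\bot$ such that $t(i)\beta$ takes at least $cn^{(\deg t)/N}$ values on $[1,n]^k$, for some $c>0$ and infinitely many $n$. Prefixing a fixed path from $\top$ keeps these values distinct. The weights are $O(n)$. □

**Theorem 4.1** Let $L$ be deterministic context-free, and suppose $|B_n|\le n^c$ for some $c$ and infinitely many $n$. Then there is an integer $d\ge0$ such that:

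(i) $|B_n|$ is eventually a quasi-polynomial, and $|B_n|\sim an^d$ for a rational $a>0$.

(ii) $B$ is isomorphic to the graph of reachable configurations of a linear $d$-counter automaton.

(iii) No linear counter automaton with fewer than $d$ counters accepts $L$.

*Proof.* By Lemmas 3.2 and 4.8, $M$ has bounded degree. Apply Lemma 4.7 to the families from $\top$ to $\bot$ supplied by Lemma 4.6. By Lemma 3.2, $g(n)=|B_n|$, which proves (i).

The selected codes correspond bijectively to the states of $B$. Take one control state for each linear set in the proof of Lemma 4.7. Let the counters hold the coefficients of its periods, padded with zeros. Since periods have positive weight, the counters are at most $n$ after $n$ letters. By Theorem 3.1 we can define the relation saying that a state is the term with a given root label and given states as children. This relation gives both acceptance and the transitions, proving (ii).

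An automaton with $d'$ counters reaches $O(n^{d'})$ configurations within $n$ steps. If it accepts $L$, each configuration determines a state of $B$. This proves (iii). □

### 4.4 A Decomposition Algorithm

**Theorem 4.2** Given any DPDA and an integer $d\ge0$, it is decidable whether $|B_n|=O(n^d)$, or equivalently whether a linear $d$-counter automaton accepts the language. Whenever $|B_n|$ is polynomially bounded, the quasi-polynomial and the automaton of Theorem 4.1 can be computed from the DPDA alone.

*Proof.* Call a finite set of families ending at $\bot$ *complete* if it satisfies two conditions. It contains the empty path at $\bot$. And for every member $\beta$ and every edge $e$ such that $e\beta$ is a path, some member has the same initial vertex and value as $e\beta$ and no larger weight.

Completeness is decidable by Theorem 3.1. By induction on length, a complete set represents every path to $\bot$ in this way. Run the following searches in parallel.

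```
Search 1: for each finite set of families ending at ⊥ do
              if it is complete then
                  apply Lemma 4.7 to its families from ⊤;
                  build the automaton of Theorem 4.1;
                  answer whether its exponent is at most d

Search 2: for each family from ⊤ to ⊥ do
              if its exponent exceeds d then answer no
```

Either answer is correct by Lemma 3.2. If $M$ has bounded degree, Search 1 halts by Lemma 4.6. Otherwise Search 2 halts by Lemma 4.8. Polynomial growth implies bounded degree, so Search 1 alone gives the second assertion. □

We obtain no bound on the running time. The decision procedure requires $d$ as input, and we make no claim about the rate of growth when it is not polynomial.

## Appendix

### Proof of Lemma 3.1

Suppose the two sides of some equation are different terms, and take a shortest position where their labels differ. If the labels are 0 and 1, there is no solution. Otherwise the equation implies $x=v$ for a variable $x$ and a term $v\ne x$. This is equivalent to $x=v^*$, where $v^*$ is obtained by replacing $x$ by $v$ forever. The term $v^*$ does not contain $x$.

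Substitute $v^*$ for $x$ throughout and repeat. After at most $|X|$ rounds we have found either a contradiction or $\theta$. An equation $x=v^*$ fails for some tuple, so only identical terms are equal on all tuples. This gives (a). Each strictly stronger solvable system eliminates a further variable, which gives (b).

Algebraic terms are effectively closed under subterms, substitution and passage to $v^*$. On reaching a leaf, the automaton pushes a new bottom marker and starts the automaton for the replacement. Equality of algebraic terms is decidable because equivalence of DPDAs is decidable [Sén01]. When two terms differ, search finds a position of difference. This gives (c). □

In the same way, a system $x_j=v_j$ in which no $v_j$ is one of the unknowns expresses the unknowns by terms in the other variables. We call such a system *guarded*.

### Proof of Theorem 3.1

Let the left tower have height $k$ and the right tower height $k'\le k$. We use lexicographic induction on $(k,k')$. The case $k=0$ is Lemma 3.1(c).

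**Settled substitutions.** Call $\sigma$ *settled* if the relation "$y$ occurs in $x\sigma$" is transitive, and $y\sigma=y$ whenever some $x\sigma$ is the variable $y$. Every substitution has a settled power, since relations and partial maps on a finite set have idempotent powers. Splitting exponents by residues, we assume that all the $\sigma_l$ are settled.

A variable $x$ is *still* if $x\sigma=x$, *transient* if it does not occur in $x\sigma$, and *cyclic* otherwise. Cyclic variables that occur in each other's images form a *class*. Every other variable is a class by itself. A variable that is not still can occur in $x\sigma^s$ only at depth at least $s$.

**Symbols.** Give all levels of both towers disjoint variables. For each variable $x$ and each *time* $m\ge0$, introduce a symbol $x(m)$. Write $v(m)$ for the term $v$ with each variable $y$ replaced by $y(m)$. For $x$ at level $l$, the *defining equations* are
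$$x(m)=(x\sigma_l)(m+1),\qquad\text{and also}\quad x(m)=(x\zeta_l)(0)\ \text{ if } x \text{ is still}.$$
When all exponents are at least $\tau$, the defining equations with times at most $\tau$ hold under the interpretation
$$x(m)\mapsto x\,\sigma_l^{i_l-m}\zeta_l\,\sigma_{l-1}^{i_{l-1}}\cdots\zeta_1 .$$
The equation to be described is $E:\ u(0)=u'(0)$.

To *expand* a symbol is to replace it by the right side of its defining equation, using the second equation for a still symbol. Repeated expansion turns any symbol into a term that is not a symbol. So after finitely many expansions we can form $v|_w$ for any term $v$ and any string $w$.

One class lies *below* another if it is different and is reached from it by expansions. This is a strict partial order. A set $H$ of variables is *closed* if expansions do not leave it. An *$H$-term* is a term in finitely many symbols of variables in $H$.

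An equation is *derivable* from $\Phi$ if it is implied by finitely many members of $\Phi$ and defining equations. It is *true* if it is derivable from $E$. By Lemma 3.1(b), a consequence of infinitely many derivable equations in finitely many symbols is derivable. If a contradiction is true, then $E$ fails whenever all exponents are large. Until Step 3 we assume that no contradiction is true.

**Sliding conditions.** These are algebraic conditions of two kinds.

1. A finite set $\Pi$ of equations over one level, equivalent to $\Pi\sigma^\alpha$ for some $\alpha\ge1$. Its instances are the sets $\Pi(m)$.
2. An equation $v=v'$, with $v$ over any level and $v'$ over a separate copy of a level of the right tower, equivalent to $v\sigma^\alpha=v'\sigma'^\beta$ for some $\alpha,\beta\ge1$. Its instances are the equations $v(m)=v'(m')$.

Here $\sigma,\sigma'$ are the substitutions of the levels concerned. An equation is *explained* if it is derivable from true instances of sliding conditions.

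An implication in one direction is enough. If one of $\Pi$ and $\Pi\sigma^\alpha$ implies the other, the solution sets of the systems $\Pi\sigma^{s\alpha}$ form a monotone chain. So $\Pi\sigma^{s\alpha}$ is sliding for large $s$. Its instance at $m+s\alpha$ and $\Pi(m)$ are derivable from each other. Hence every true $\Pi(m)$ is explained. The same applies to the second kind.

**Step 1.** *Let $H$ be a closed set of right variables. Call a symbol of either tower reducible if a true equation identifies it with an $H$-term. Then every reducible symbol is identified with an $H$-term by an explained equation.*

Call a symbol with the latter property *resolved*. By taking subterms, the symbols in an expansion of a reducible symbol are reducible. The same holds for resolved symbols.

We use induction on the class of a reducible symbol $x(m)$. If $x$ is still or transient, expand it. Suppose $x$ lies in a cyclic class $C$. It suffices to resolve some $x(m')$ with $m'\ge m$. For then all $y(m'+1)$ with $y\in C$ are resolved, and $x(m)$ expands into these and reducible symbols of lower classes.

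Let $x(m)=v$ be true, with $v$ an $H$-term. Choose a nonempty $w$ with $x\sigma|_w=x$. Then $x(m+s)=v|_{w^s}$ is true for every $s$. Follow the infinite string $w^\omega$ in $v$, expanding each symbol met.

*Case 1: infinitely many symbols are met.* Eventually they all lie in one level, with substitution $\sigma'$. From then on none is still, so their positions strictly increase. Hence some variable $y$ is met as $y(m')$ at a position $w^sw'$, and as $y(m'+\beta)$ at $w^{s+\alpha}w'$. Here $w=w'w''$ and $\alpha,\beta\ge1$.

Put $v_0=x\sigma|_{w'}$. The equation $v_0(m+s+1)=y(m')$ is true. Taking subterms at $w''w^{\alpha-1}w'$ shows that $v_0\sigma^\alpha=y\sigma'^\beta$ implies $v_0=y$. So this true equation is explained. Its subterms at $w''$ resolve $x(m+s+1)$.

*Case 2: finitely many symbols are met.* Then the terms $v|_{w^s}$ use a fixed finite set of symbols. Each variable $y$ of $x\sigma$ occurs there at some fixed position. So the symbols $y(m+s+1)$ also equal, by true equations, terms over a fixed finite set of symbols.

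In $x(m)=(x\sigma^{s+1})(m+s+1)$, substitute these terms for the symbols that are not still. Write each still symbol at time $m$. The substituted terms lie at depth greater than $s$. The right sides therefore converge to $x^\infty(m)$, where $x^\infty=\lim_s x\sigma^s$. This term contains only still variables, and is algebraic because it solves a guarded system.

A tuple satisfying all these equations satisfies their limit, so $x(m)=x^\infty(m)$ is true. Since $x^\infty\sigma=x^\infty=x^\infty|_w$, the equation $x\sigma=x^\infty\sigma$ implies $x=x^\infty$. Thus $x(m)=x^\infty(m)$ is explained. The symbols on its right are reducible and belong to lower classes, so they are resolved.

**Step 2.** *For every closed set of right variables, every true equation between its terms is explained.*

For the empty set, true equations are identities. Assume the claim for a closed set $H$, and add a class $C$ such that $H\cup C$ is closed. If $C$ is still or transient, expand its symbols. If some $C$-symbol is reducible, Step 1 resolves it. All later $C$-symbols are then resolved, and hence by expansion all $C$-symbols. In these cases the induction hypothesis applies.

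So let $C$ be cyclic, with substitution $\sigma$, and let no $C$-symbol be reducible. An *$m$-term* is a term in $H$-symbols and the symbols $y(m)$ with $y\in C$. It is *over $Y$* if it uses only $y\in Y$ from $C$. Choose $c$ such that, for all $x,y\in C$, the variable $y$ occurs in $x\sigma$ at depth at most $c$.

(A) *No true equation identifies a symbol $x(m+c)$, $x\in C$, with an $m$-term.*

Otherwise, expand the $C$-symbols of that term $c$ times, which puts them at depth at least $c$. Taking subterms expresses each $y(m+c+1)$, $y\in C$, by an $(m+c)$-term. One more expansion gives a guarded system for these symbols. Its solution makes them reducible, a contradiction.

For each $m$, choose a minimal $Y_m\subseteq C$ such that true equations identify every $x(m)$, $x\in C$, with an $m$-term over $Y_m$.

(B) *A true equation between $m$-terms over $Y_m$ is explained.*

Split it at the first positions where either side has a symbol. The labels above these positions agree. A resulting equation $y(m)=v$, with $y\in Y_m$ and $v\ne y(m)$, would eliminate $y$, contrary to minimality. An equation between an $H$-symbol and a term containing a $C$-symbol would make the latter reducible. So only identities and equations between $H$-terms remain, and these are explained.

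(C) *For infinitely many $m$, explained equations identify every $x(m)$, $x\in C$, with an $m$-term over $Y_m$.*

We use a density argument of the kind in [BGT15]. For $A\subseteq\mathbb N$, let $J(A)$ consist of the algebraic equations $e$ over this level such that $e(m+c)$ is true for all $m\in A$. Consider the sets $A$ of positive upper density on which $Y_m$ is constant. Choose one for which $J=J(A)$ has a minimal solution set, and let $Y$ be the constant value. Then $J(A')=J$ for every $A'\subseteq A$ of positive upper density.

For some $\alpha\ge1$ the set $A\cap(A+\alpha)$ has positive upper density. Otherwise finitely many translates of $A$ would have a union of upper density greater than one. If $e\in J$, then $(e\sigma^\alpha)(m+c)$ is true on this intersection, so $e\sigma^\alpha\in J$. A finite subset $\Pi$ equivalent to $J$ therefore implies $\Pi\sigma^\alpha$. It follows that $e(m+c)$ is explained for all $e\in J$ and $m\in A$.

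Fix $x\in C$ and a position $\pi$ of a $C$-variable in $x\sigma^c$. For $m\in A$, follow $\pi$ in an $m$-term over $Y$ that equals $x(m)$. By (A) we must meet some $y(m)$, $y\in Y$, at a prefix $w$ of $\pi$. So
$$x\sigma^c|_w=y\sigma^c$$
is true at time $m+c$. There are finitely many choices of $(w,y)$. One of them occurs on a set of positive upper density, and its equation belongs to $J$.

Thus every occurrence of a $C$-variable in $x\sigma^c$ lies at or below a position with such an equation in $J$. Cut $x\sigma^c$ at the first such positions, and put the corresponding $y(m)$ there. For each $m\in A$ this gives the explained equation required in (C).

Now take any true equation between $(H\cup C)$-terms. Expand its $C$-symbols to a sufficiently late time supplied by (C), substitute, and apply (B). This completes Step 2.

**Step 3.** Let $H$ consist of all right variables. By $E$, every symbol in $u(0)$ is reducible. Steps 1 and 2 show that $E$ is explained. So there is $\tau$ such that, in the presence of the defining equations up to time $\tau$, the equation $E$ is either contradictory or equivalent to finitely many instances of sliding conditions with times at most $\tau$. By Lemma 3.1(c) such data can be checked, and hence found by search.

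If some exponent is below $\tau$, fix its value. This shortens one tower, and the induction hypothesis applies. Otherwise it remains to define the instances.

In an instance of the first kind at level $l$, we may reduce $i_l-m$ modulo $\alpha$. Each residue gives equations between towers of height $l-1<k$.

An instance of the second kind compares towers of heights at most $k$ and $k'$, with top exponents $j,j'$. We may replace these by $j-s\alpha$ and $j'-s\beta$, where
$$s=\min(\lfloor j/\alpha\rfloor,\lfloor j'/\beta\rfloor).$$
This operation is definable, and it leaves one exponent in a fixed finite set. Fixing that exponent shortens one of the two towers, so the induction hypothesis again applies. □

### Proof of Lemma 4.1

(a) Let the matrix $P$ commute with $y^a$, in dimension $n\le2N$. Enlarge $D$ by allowing complex coefficients. For each $\omega$ with $\omega^a=1$, put
$$P_\omega=\frac1a\sum_{j=0}^{a-1}\omega^{-j}y^jPy^{-j}.$$
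Then $P=\sum P_\omega$ and $yP_\omega=\omega P_\omega y$.

The leading coefficient of a series is multiplicative. Composing it with the Dieudonné determinant gives a homomorphism $\Delta$ from invertible matrices to $\mathbb C^*$. It is multiplicative on block triangular matrices, and $\Delta(\omega z)=\omega^r\Delta(z)$ in dimension $r$.

If $P_\omega$ has rank $r>0$, it conjugates the action of $\omega y$ modulo $\ker P_\omega$ to the action of $y$ on $\operatorname{im}P_\omega$. So $\omega^r$ is a quotient of two products of values of $\Delta$, each taken over a subset of the composition factors of $y$. This leaves at most $n^24^n$ possible $\omega$.

Automorphisms of $\mathbb C$ act on coefficients and fix $P$ and $y$. Hence $\{\omega:P_\omega\ne0\}$ is closed under Galois conjugation. The orders of its elements are therefore bounded in terms of $N$. If $K_0$ is a common multiple of all possible orders, then $y^{K_0}$ commutes with every $P_\omega$, and so with $P$.

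(b) Let $W\ne0$ be invariant under $y^a$. Let $U_0$ be the sum of all minimal nonzero $y^a$-invariant subspaces. The map $y$ permutes these subspaces, so it preserves $U_0$. Since $U_0$ is semisimple under $y^a$, the nonzero space $W_0=W\cap U_0$ is the image of a projection of $U_0$ commuting with $y^a$. By (a), $W_0$ is invariant under $y^{K_0}$.

Pass to the quotient by $W_0$, with the map $y^{K_0}$, and repeat. Any multiple $K\ge N$ of $K_0^{2N}$ satisfies the lemma, and such a $K$ is computable. □

### Proof of Lemma 4.5

Let $V$ be the image of $\gamma$. We regard elements of $S$ as invertible maps of $V$.

**Powers are almost central.** Among the families $t$ built from elements of $S$ and their $K$th powers, choose one that maximizes $\deg(t\gamma)$. Let $A$ consist of the invertible maps $h$ of $V$ for which there is $e$ with $h\,t(j)=t(j+e)$ on $V$ for all large $j$. Sending $h$ to $e$ embeds $A$ in $\mathbb Z^k/\Lambda_{t\gamma}$. So $A$ is a finitely generated abelian group.

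For $s,g\in S$, the family $s^{Ki}g\,t(j)\gamma$ has the same degree as $t\gamma$. By Lemma 4.4, a positive power of $g^{-1}sg$ lies in $A$. Two applications of Lemma 4.1(a) show that all the maps $g^{-1}s^Kg$ commute. They generate an abelian group $A'$ such that $A'\otimes\mathbb Q$ has finite dimension.

Conjugation by $g\in S$ maps $A'$ into itself, and conjugation by $g^K\in A'$ is trivial. So $S$ acts on $A'\otimes\mathbb Q$ through a group of finite exponent. By Burnside's theorem, a group of complex matrices of finite exponent is finite.

Let $S_1$ consist of the elements acting trivially. Each $g\in S_1$ commutes with a power of every $s\in S$, and hence with $s^K$. By the pigeonhole principle, a long sequence in $S$ contains many consecutive blocks with products in $S_1$. So it suffices to prove the lemma for $S_1$.

**Passing to substitutions.** Apply Lemma 3.1(a) to the equations that hold on $V$, obtaining $Y$ and $\theta$. They are solvable because $V$ is spanned by points. As $sV=V$, an equation $e$ holds on $V$ iff $es$ does.

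Define $\hat s$ on $Y$ by $y\hat s=ys\theta$. Since $u=u\theta$ holds on $V$, we have $us\theta=u\theta\hat s$ for every term $u$. It follows that $s\mapsto\hat s$ respects products, and that $\hat s=\hat s'$ iff $s=s'$ on $V$. For terms over $Y$ it also follows that
$$u\hat s=u'\hat s\ \Longrightarrow\ u=u'. \tag{1}$$
We now omit the hats.

Choose $\sigma\in S$ that maps as few variables of $Y$ as possible to variables. Its positive powers have the same property. So we may assume that $\sigma$ is a $K$th power and is settled, in the sense of the proof of Theorem 3.1. It commutes with $S_1$.

Choose a finite nonempty set $\Xi$ of infinite strings, closed under suffixes, which contains for each cyclic $y$ a string $w^\omega$ with $y\sigma|_w=y$. A substitution $g$ acts partially on $Y\times\Xi$: it sends $(y,w\xi)$ to $(y',\xi)$, at *cost* $|w|$, if $yg|_w=y'$. Under composition, actions compose and costs add. Let $\Omega$ be the set of pairs fixed by some positive power of $\sigma$.

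**Each $g\in S_1$ maps $\Omega$ into $\Omega$.** Since $g$ commutes with $\sigma$, it suffices to show that the action is defined on each $(y,\xi)\in\Omega$. If $y$ is still, then $yg=y\sigma g$ is a variable, by the choice of $\sigma$.

Otherwise $\xi=w^\omega$ and $y\sigma^a|_w=y$, for some $a\ge1$ and nonempty $w$. Commutation gives, for every $j$,
$$yg=(yg\sigma^{aj})|_{w^j}. \tag{2}$$
Suppose $\xi$ meets no variable of $yg$. Then $yg=(yg|_{w^j})\sigma^{aj}$ for all $j$, so $yg$ contains only still variables. Hence $y\sigma g=yg\sigma=yg$. By (1), $y$ is still, a contradiction.

**The action and costs on $\Omega$ determine $g\in S_1$.** This is immediate on still variables. For cyclic $y$, suppose $g$ sends $(y,w^\omega)$ to a pair with variable $y'$ at cost $b$. For large $j$, equation (2) says that $yg=y'\sigma^{aj}|_{w'}$, where $w'$ is $w^j$ without its first $b$ letters. For transient $y$, induction on classes determines $y\sigma g=yg\sigma$, and then (1) determines $yg$.

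By Ramsey's theorem, a long sequence in $S_1$ has three consecutive blocks whose products $g,s,s'$ induce the same idempotent map $\eta$ on $\Omega$. Both $gss'$ and $gs's$ induce $\eta$. At $o\in\Omega$ both have cost
$$\operatorname{cost}_g(o)+\operatorname{cost}_s(\eta(o))+\operatorname{cost}_{s'}(\eta(o)).$$
So they agree on $V$. Cancelling $g$ gives $ss'=s's$ on $V$. □
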